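# A Quadratic Law in the Number of Agents for the Total Nash Gap with Independent Actors in Cooperative Multi-agent Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** In cooperative multi-agent reinforcement learning, $N$ agents learn from one shared return, and each agent's signal is obscured by the actions of the others. We determine how the cost in episodes grows with $N$ when the goal is a small *total Nash gap*, the sum of the agents' best-response gains. Returns lie in $[0,1]$, and both gaps and episode counts are measured in expectation. We analyze independent actors that resample their policies from their own counts in jointly accepted episodes. In any finite-horizon game where each agent has a known history tree with $L$ leaves, they reach total gap $\varepsilon$ in $O(N^2L^2/\varepsilon^3)$ episodes. This holds under partial observability, with no dependence on the hidden state space or on a distribution mismatch coefficient, although $L$ can be exponential in the horizon. In one-step games with $A$ actions per agent, $O(N^2A\log^2A/\varepsilon^3)$ episodes suffice. Every learner, even a centralized one, needs $\Omega(N^2A/\varepsilon^3)$ episodes when $\varepsilon$ is small and $N\ge C\varepsilon^{-1}\log(1/\varepsilon)$. In this range the minimax complexity for fixed $A$ is therefore $\Theta(N^2/\varepsilon^3)$.

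## 1 Introduction

Policy-based methods for cooperative multi-agent reinforcement learning (MARL) usually train independent actors from a common return. Their main statistical difficulty is that an agent must detect its own contribution while all its teammates randomize [3]. Sequential trust region methods [2] add a second source of noise, a product of importance ratios over the agents already updated.

Le and Ta [1] study how the variance of this product can grow exponentially with the number of agents $N$, and they propose clipping it. Their convergence analysis uses exact advantages, and they leave a sample-based analysis open. Behind this is a question about the problem itself: *how many more episodes must a larger team play in order to learn from one shared return?*

The usual $\varepsilon$-Nash criterion can hide this cost. If each agent affects the return by at most $1/N$, then every policy, including the worst, is a $1/N$-Nash equilibrium. We therefore study the sum of the agents' gaps, also called NashConv [4]. The best published guarantee we know for this criterion comes from running the algorithm of [5] at accuracy $\varepsilon/N$. It takes $\widetilde O(N^4A/\varepsilon^3)$ episodes in one-step games with $A$ actions per agent.

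We show that the correct power of $N$ is two. All results assume returns in $[0,1]$ and hold in expectation. Our contributions are as follows.

- We prove a lower bound of $\Omega(N^2A/\varepsilon^3)$ episodes for all learners, for small $\varepsilon$ and $N\ge C\varepsilon^{-1}\log(1/\varepsilon)$ (Theorem 1).
- We show that independent actors, sharing only the return and a coin during training, need $O(N^2L^2/\varepsilon^3)$ episodes in finite-horizon partially observable games with $L$ local trajectories per agent (Theorem 2).
- We match the lower bound within a factor $O(\log^2A)$ in one-step games (Theorem 3). The same powers of $N$, $A$ and $\varepsilon$ suffice in tabular Markov games with resets (Corollary 1).

Section 2 gives the setting and the lower bound, and Section 3 presents the method. Section 4 reviews related work and Section 5 concludes. Full proofs are in Appendix A.

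## 2 Motivation

### 2.1 Background and Preliminaries

**Problem formulation.** An episode has $H$ steps. At each step, agent $i$ receives a private observation and chooses one of $A\ge2$ actions. Its policy $\pi^i$ assigns an action distribution to each *decision point*, that is, to each history of its own observations and actions. At the end, all agents observe a return $R\in[0,1]$. Hidden states, transitions and observation kernels are arbitrary and unknown.

The local trajectories $\sigma^i$ of agent $i$ are the leaves of a known finite tree. We write $L$ for the number of leaves; if the trees differ, our bounds hold with the largest such number. With $O$ observations per step, $L\le(OA)^H$. A *one-step game* has $H=1$ and no observations, so $L=A$.

**Notations.** Bold letters denote joint quantities, and logarithms are natural. Let $x^i(\sigma)$ be the product of the probabilities that $\pi^i$ gives to its actions along $\sigma$. The law of the joint trajectory and the expected return are
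$$P_{\boldsymbol\pi}(\boldsymbol\sigma)=W(\boldsymbol\sigma)\prod_{i=1}^Nx^i(\sigma^i),\qquad J(\boldsymbol\pi)=\sum_{\boldsymbol\sigma}P_{\boldsymbol\pi}(\boldsymbol\sigma)\,r(\boldsymbol\sigma),\tag{1}$$
where $W\ge0$ and $r(\boldsymbol\sigma)=\mathbb E[R\mid\boldsymbol\sigma]$ do not depend on the policies.

We use the standard facts about this *sequence form* [6]. The vectors $x^i$ form a polytope $\mathcal X^i$, the intersection of an affine space with the nonnegative orthant. Its dimension $d$ is $A-1$ times the number of decision points, so $d\le L-1$. Its strictly positive points correspond one-to-one to fully mixed policies, and deterministic policies give $0/1$ vectors.

**Nash policy.**

**Definition 1.** The gap of agent $i$ and the total Nash gap are
$$\mathrm{Gap}_i(\boldsymbol\pi)=\max_{\hat\pi^i}J(\hat\pi^i,\boldsymbol\pi^{-i})-J(\boldsymbol\pi),\qquad \mathrm{Gap}(\boldsymbol\pi)=\sum_{i=1}^N\mathrm{Gap}_i(\boldsymbol\pi).$$

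A policy with total gap at most $\varepsilon$ is in particular an $\varepsilon$-Nash equilibrium. The total gap is also the quantity that controls team performance in structured games. Let $J^*$ be the optimal return. For additive rewards, $\mathrm{Gap}(\boldsymbol\pi)=J^*-J(\boldsymbol\pi)$. For one-step games with a nonnegative monotone submodular reward, the argument of Vetta [7] gives $J(\boldsymbol\pi)\ge(J^*-\mathrm{Gap}(\boldsymbol\pi))/2$.

### 2.2 Lower bound on the number of episodes

**Theorem 1.** There are absolute constants $c,C>0$ with the following property. Let $A\ge2$, $0<\varepsilon\le1/3000$ and $N\ge C\varepsilon^{-1}\log(1/\varepsilon)$. Suppose a learner chooses joint actions adaptively and returns $\bar{\boldsymbol\pi}$ with $\mathbb E\,\mathrm{Gap}(\bar{\boldsymbol\pi})\le\varepsilon$ in every one-step game with $N$ agents, $A$ actions and Bernoulli returns. Then on some such game it plays at least
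$$c\,N^2A/\varepsilon^3$$
episodes in expectation.

In the hard game, half of the agents must each find a hidden action worth order $\varepsilon/N$. This costs order $N^2A/\varepsilon^2$ episodes. Their success reveals a password to a smaller group, and the password opens a fresh problem for the same half. This repeats order $1/\varepsilon$ times. No policy, pure or mixed, has a small total gap unless it is likely to pass every stage. The proof is in Appendix A.3.

**Can existing guarantees attain this bound?** A bound of order $\varepsilon^{-3}$ for the largest gap, applied at accuracy $\varepsilon/N$, costs $N^3$ even if it has no other dependence on $N$. Measuring a gain of size $\varepsilon/N$ already takes order $N^2/\varepsilon^2$ episodes, so an optimal method can afford only about $1/\varepsilon$ such measurements in succession. Our method instead lets all agents move at once, using batches that can be far too small to tell an agent which action is better.

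## 3 Method

### 3.1 Policy resampling with independent actors

An episode with return $R$ is *accepted* with probability $(1+R)/2$, using a coin common to the team. Each agent then draws a new policy from the posterior given its own behavior in the accepted episodes. The prior $p_0$ is a product of Dirichlet distributions, one for each agent and decision point $I$.

**Definition 2.** The *dense prior* has parameters
$$\alpha(I,a)=1+L(I,a)+d(I,a).$$
Here $L(I,a)$ is the number of leaves reached through action $a$ at $I$, and $d(I,a)$ is $A-1$ times the number of decision points below that action. For one-step games, the *sparse prior* has $\alpha(a)=1/A$.

> **Algorithm 1: Policy resampling with independent actors**
>
> **Input:** prior $p_0$, batch size $B$, number of iterations $K$.
>
> Draw $\boldsymbol\pi_0\sim p_0$. For $k=0,\dots,K-1$:
>
> 1. Play $\boldsymbol\pi_k$ until $B$ episodes are accepted. Let $\mathcal D_k$ be the list of their joint trajectories.
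> 2. Each agent $i$ counts the number $c^i(I,a)$ of these episodes in which it chose $a$ at $I$.
> 3. Independently for all $i$ and $I$, draw $\pi^i_{k+1}(\cdot\mid I)\sim\mathrm{Dirichlet}\big(\alpha(I,\cdot)+c^i(I,\cdot)\big)$.
>
> **Output:** $\bar{\boldsymbol\pi}=\boldsymbol\pi_k$ for a uniformly random $k\in\{1,\dots,K\}$.

The algorithm plays at most $2BK$ episodes in expectation. No agent sees another agent's observations, actions or policy, and no importance ratio is computed.

The update can be read as a randomized trust region step. In a one-step game, the new policy has density proportional to $\exp(-B\,D_{\rm KL}(c^i/B\,\|\,\pi^i))$ relative to the prior. This type of Gibbs sampler is known from simulation-based optimization and policy search [8, 9]. Our contribution is its finite-time equilibrium guarantee.

**Table 1.** Guarantees for total gap $\varepsilon$ in one-step games. The first two rows apply the cited bounds at accuracy $\varepsilon/N$.

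| Method | Feedback | Cost |
|---|---|---|
| Regularized natural gradient [10] | exact marginal rewards | $\widetilde O(N^4/\varepsilon^4)$ iterations |
| Coordinate ascent [5] | sampled returns | $\widetilde O(N^4A/\varepsilon^3)$ episodes |
| This work, Theorem 3 | sampled returns | $O(N^2A\log^2A/\varepsilon^3)$ episodes |
| Any learner, in the range of Theorem 1 | sampled returns | $\Omega(N^2A/\varepsilon^3)$ episodes |

### 3.2 Convergence Analysis

Put $f=(1+r)/2$ and $F=(1+J)/2$, both with values in $[1/2,1]$. Given the policy, the accepted batch has law
$$\mathcal M_{\boldsymbol\pi}(\mathcal D)=\prod_{\boldsymbol\sigma\in\mathcal D}\frac{P_{\boldsymbol\pi}(\boldsymbol\sigma)f(\boldsymbol\sigma)}{F(\boldsymbol\pi)}.$$
Individual updates can lower the return. The following bound on the *law* of the policy takes the place of monotonic improvement. Define
$$\kappa_k=\mathbb E\,D_{\rm KL}\big(\mathrm{Law}(\mathcal D_{k-1}\mid\boldsymbol\pi_k)\,\big\|\,\mathcal M_{\boldsymbol\pi_k}\big).$$
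It measures how far the batch that produced $\boldsymbol\pi_k$ is from a batch that $\boldsymbol\pi_k$ would produce.

**Lemma 1 (Entropy Bound).** For either prior, $\sum_{k=1}^K\kappa_k\le B\log2$.

**Theorem 2.** In every game of Section 2.1, Algorithm 1 with the dense prior satisfies
$$\mathbb E\,\mathrm{Gap}(\bar{\boldsymbol\pi})\le\frac{9B}{K}+\frac{5NL}{B}.$$
For $0<\varepsilon\le1$, the choices $B=\lceil10NL/\varepsilon\rceil$ and $K=\lceil18B/\varepsilon\rceil$ give expected total gap at most $\varepsilon$ with $O(N^2L^2/\varepsilon^3)$ expected episodes.

**Theorem 3.** In every one-step game, Algorithm 1 with the sparse prior satisfies, for all $\lambda\ge0$,
$$\mathbb E\sum_{i=1}^N\mathrm{Gap}_i(\bar{\boldsymbol\pi})\,\mathbf 1\{\mathrm{Gap}_i(\bar{\boldsymbol\pi})\ge\lambda\}\le\frac{12AB}{K}+\frac{192NA}{B}e^{-B\lambda/10}.\tag{2}$$
Consequently,
$$\mathbb E\,\mathrm{Gap}(\bar{\boldsymbol\pi})\le\frac{12AB}{K}+\frac{N(10\log A+192)}{B},$$
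and $O(N^2A\log^2A/\varepsilon^3)$ expected episodes give expected total gap at most $\varepsilon\in(0,1]$.

The proofs need two more lemmas. Fix $k\ge1$ and write $(\mathcal D,\boldsymbol\pi)=(\mathcal D_{k-1},\boldsymbol\pi_k)$. Let $c^i(\sigma)$ count the episodes of $\mathcal D$ with $\sigma^i=\sigma$. Let $y^i\in\mathcal X^i$ be a deterministic best response to $\boldsymbol\pi^{-i}$, with ties broken in a fixed order. Put
$$g_i=\tfrac12\mathrm{Gap}_i(\boldsymbol\pi),\qquad z^i(\sigma)=y^i(\sigma)/x^i(\sigma).$$
The iterates are fully mixed almost surely, so $z^i$ is well defined.

**Lemma 2 (One-step Comparison).** Let $\eta_i\ge0$ be measurable functions of $\boldsymbol\pi$ such that $v^i=\eta_i(z^i-1)$ satisfies $|v^i|\le1/2$. Then $\kappa_k\ge\sum_i\mathbb E\,\Gamma_i$, where
$$\Gamma_i=B\eta_ig_i-\sum_\sigma c^i(\sigma)\big(v^i(\sigma)+v^i(\sigma)^2\big)-B\,\mathbb E_{P_{\boldsymbol\pi}}\big[v^i(\sigma^i)^2\big].$$

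**Lemma 3 (Single-agent Bounds).** The functions $\eta_i$ in Lemma 2 can be chosen so that:

(a) for the dense prior and $B\ge2L$, $\ \mathbb E\,\Gamma_i\ge\frac1{12}\big(\mathbb E\,\mathrm{Gap}_i-5L/B\big)$;

(b) for the sparse prior and any given $\lambda\ge0$, $\ \mathbb E\,\Gamma_i\ge\frac1{16A}\mathbb E\big[\mathrm{Gap}_i\mathbf 1\{\mathrm{Gap}_i\ge\lambda\}\big]-\frac{12}Be^{-B\lambda/10}$.

Lemma 2 moves every agent slightly away from its best response and compares the likelihood of the old batch. The product of $N$ ratios enters only through its logarithm, so the bound splits across agents with no extra factor of $N$. Lemma 3 uses independence of the actors: given the batch and the teammates' new policies, $y^i$ is fixed while $\pi^i$ still has its Dirichlet law. We can therefore integrate by parts in $\pi^i$. Averaging over $k$ with Lemma 1 proves both theorems. The argument never requires the chain to mix.

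When the state is observed and can be reset, the dependence on the horizon becomes polynomial.

**Corollary 1.** Consider a cooperative Markov game with $S$ commonly observed states and horizon $H$, in which the return from any step onward lies in $[0,1]$. Suppose rollouts can be started at any step and state. For $0<\varepsilon\le1$, a product Markov policy with expected total gap at most $\varepsilon$, for every initial distribution, can be learned from
$$O\big(N^2AS^2H^4\log^2(SA)/\varepsilon^3\big)$$
rollouts in expectation.

This covers the discounted games of [1] when resets and time-dependent policies are allowed. With rewards in $[0,1]$ and returns scaled by $1-\gamma$, truncation at $H=\lceil\log(2N/\varepsilon)/(1-\gamma)\rceil$ adds at most $N\gamma^H\le\varepsilon/2$ to the total gap.

### 3.3 Discussion

**Comparison with clipped sequential updates.** Le and Ta [1] state a rate of order $\sqrt{N\log A/K}$ for the largest gap with exact advantages. Their telescoping argument compares all iterates with one fixed deviation, whereas the gap of a sampled iterate involves a best response that changes with $k$. We do not use that result. With $B=\lceil\sqrt{NLK}\rceil$, Theorem 2 gives $O(\sqrt{NL/K})$. A different algorithm thus attains the same dependence on $N$ and $K$ for the sum of all $N$ gaps, from sampled returns and local observations.

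**Global optimality.** Le and Ta also ask whether trust region methods with independent actors can reach a global optimum. For our randomized update, the standard annealing argument gives an asymptotic answer, at a batch size only logarithmically larger than in Theorem 2.

**Proposition 1.** With the dense prior and $B\ge2$,
$$\lim_{k\to\infty}\mathbb E\big[J^*-J(\boldsymbol\pi_k)\big]\le4N(1+L\log B)/B.$$

We claim no polynomial rate here. Finding a single hidden rewarding joint action takes $\Omega(A^N)$ episodes.

## 4 Related Work

**Learning equilibria in cooperative games.** Finite-time guarantees for potential games and Markov potential games include [5, 10–14]. The work of [13] specifically targets the dependence on $N$, and [15] treats partial observability with decoupled dynamics. These works state their guarantees for the largest individual gap. We know of no earlier matching bounds for the total gap.

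**Policy search as inference.** In a one-step game, the mean of the accepted action frequencies is the Baum–Eagon update [16], which is the expectation-maximization (EM) update of Dayan and Hinton [17]. Replicating latent variables to sample from a power of the objective is used in [8], and Markov chain Monte Carlo policy search is developed in [9]. Algorithm 1 is an instance of these ideas, and Lemma 2 uses the usual EM inequality.

**Stationarity without mixing.** Balasubramanian et al. [18] use entropy dissipation to bound the averaged Fisher information of Langevin Monte Carlo for non-log-concave targets. Lemma 1 applies the same principle. Lemmas 2 and 3 convert dissipation into best-response gaps.

**Lower bounds.** A single stage of our construction is a linear bandit problem, where a quadratic cost in the dimension is known [19]. We analyze it with the arm-deletion comparison of [20]. Chaining stages follows the approach of lower bounds for stationary points [21]. The passwords allow the same agents to be reused in every stage while excluding early mixed equilibria.

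## 5 Conclusion

For small $\varepsilon$, large enough teams and a fixed number of actions, learning a policy with total Nash gap $\varepsilon$ in one-step cooperative games takes $\Theta(N^2/\varepsilon^3)$ episodes. Independent actors attain this rate, and a centralized learner cannot improve on it. The same powers of $N$ and $\varepsilon$ suffice under partial observability.

The results have limitations. They concern a random iterate, hold in expectation and use a common coin in training. They do not analyze the clipped algorithms of [1], and we report no experiments. The quantity $L$ can be exponential in the horizon, and Corollary 1 avoids this only with resets. The optimal dependence on $L$, $S$ and $H$ remains open, as does the case of teams smaller than $\varepsilon^{-1}\log(1/\varepsilon)$.

## Appendix A: Omitted Proofs

### A.1 Omitted results of Convergence Rate

**Proof of Lemma 1.** Define a probability measure on policies and batches by
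$$\mu(d\boldsymbol\pi,\mathcal D)=C_B^{-1}\,p_0(d\boldsymbol\pi)\prod_{\boldsymbol\sigma\in\mathcal D}P_{\boldsymbol\pi}(\boldsymbol\sigma)f(\boldsymbol\sigma),\qquad C_B=\mathbb E_{p_0}F^B.$$
Let $\mu_1=C_B^{-1}F^Bp_0$ and $\mu_2$ be its two marginals. Given $\boldsymbol\pi$, its conditional law is $\mathcal M_{\boldsymbol\pi}$. By (1), its conditional law given $\mathcal D$ is the product of Dirichlet distributions in step 3. The algorithm therefore alternates between the two conditional laws of $\mu$.

Put $\mathcal E_k=D_{\rm KL}(\mathrm{Law}(\boldsymbol\pi_k)\|\mu_1)$. The chain rule for KL divergence gives
$$\begin{aligned}\mathcal E_{k-1}&=D_{\rm KL}\big(\mathrm{Law}(\boldsymbol\pi_{k-1},\mathcal D_{k-1})\,\|\,\mu\big)\ \ge\ D_{\rm KL}\big(\mathrm{Law}(\mathcal D_{k-1})\,\|\,\mu_2\big)\\&=D_{\rm KL}\big(\mathrm{Law}(\boldsymbol\pi_k,\mathcal D_{k-1})\,\|\,\mu\big)\ =\ \mathcal E_k+\kappa_k.\end{aligned}$$
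Sum over $k$, and use $\mathcal E_K\ge0$ and $\mathcal E_0=\mathbb E_{p_0}\log(C_B/F^B)\le B\log2$. ∎

**Proof of Lemma 2.** Set
$$\tilde x^i=x^i-\eta_i(y^i-x^i)=x^i(1-v^i).$$
This vector is positive and lies in the affine hull of $\mathcal X^i$, so it defines a policy $\tilde\pi^i$. The joint policy $\tilde{\boldsymbol\pi}$ is a function of $\boldsymbol\pi$. Nonnegativity of $D_{\rm KL}(\mathrm{Law}(\mathcal D\mid\boldsymbol\pi)\|\mathcal M_{\tilde{\boldsymbol\pi}})$ gives
$$\kappa_k\ge\mathbb E\log\frac{\mathcal M_{\tilde{\boldsymbol\pi}}(\mathcal D)}{\mathcal M_{\boldsymbol\pi}(\mathcal D)}=\mathbb E\Big[\sum_{i,\sigma}c^i(\sigma)\log(1-v^i(\sigma))+B\log\frac{F(\boldsymbol\pi)}{F(\tilde{\boldsymbol\pi})}\Big].\tag{3}$$
For the first term we use $\log(1-v)\ge-v-v^2$, valid for $|v|\le1/2$.

For the second term, (1) gives $\mathbb E_{P_{\boldsymbol\pi}}v^i=0$ and $\mathbb E_{P_{\boldsymbol\pi}}[fv^i]=\eta_ig_i$. Using $e^u\ge1+u$ and $0\le1-f\le1/2$,
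$$\begin{aligned}1-F(\tilde{\boldsymbol\pi})&=\mathbb E_{P_{\boldsymbol\pi}}\Big[(1-f)\prod_i(1-v^i)\Big]\\&\ge\mathbb E_{P_{\boldsymbol\pi}}\Big[(1-f)\Big(1-\sum_i\big(v^i+(v^i)^2\big)\Big)\Big]\\&\ge1-F(\boldsymbol\pi)+\sum_i\eta_ig_i-\frac12\sum_i\mathbb E_{P_{\boldsymbol\pi}}(v^i)^2.\end{aligned}$$
Since $1\le1/F\le2$, it follows that
$$\log\frac{F(\boldsymbol\pi)}{F(\tilde{\boldsymbol\pi})}\ge\frac{F(\boldsymbol\pi)-F(\tilde{\boldsymbol\pi})}{F(\boldsymbol\pi)}\ge\sum_i\Big(\eta_ig_i-\mathbb E_{P_{\boldsymbol\pi}}(v^i)^2\Big).$$
Substituting into (3) proves the lemma. ∎

In both parts of Lemma 3 we condition on $(\mathcal D,\boldsymbol\pi^{-i})$ and drop the index $i$. Then $c$ and $y$ are fixed, and $\pi$ has the law in step 3.

**Proof of Lemma 3(a).** We first identify the law of $x$. Let $x(I)$ be the product of the agent's action probabilities before $I$. The numbers $x(I)\pi(a\mid I)$, with one action omitted at each $I$, are affine coordinates on $\mathcal X$. Ordered from the root, their Jacobian with respect to the $\pi(a\mid I)$ is triangular, with determinant
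$$\prod_Ix(I)^{A-1}=\prod_{I,a}\pi(a\mid I)^{d(I,a)}.$$
By Definition 2, $x$ therefore has Lebesgue density $\rho(x)\propto\prod_\sigma x(\sigma)^{c(\sigma)+1}$ on $\mathcal X$.

Choose
$$Z=\sum_\sigma z(\sigma),\qquad\theta=\frac16,\qquad\eta=\frac{\theta}{B+Z}.$$
Then $B\eta\le\theta$, $Z\eta\le\theta$ and $|v|\le\theta$. Write $\partial$ for the derivative in the direction $y-x$. Since $\partial z=z-z^2$, we have $Z-Z^2\le\partial Z\le Z$. Hence
$$\partial\eta\ge-\eta,\qquad\partial(\eta^2Z)\ge-\eta^2Z-\eta^2Z^2.\tag{4}$$

For $h=\eta$ or $h=\eta^2Z$, the functions $h$, $hZ$ and $\partial h$ are bounded, and $\rho$ vanishes on the boundary of $\mathcal X$. The divergence theorem for the field $\rho h\,(y-x)$ then gives
$$\mathbb E\Big[h\Big(\sum_\sigma c(\sigma)z(\sigma)+Z-B-L-d\Big)+\partial h\Big]=0.\tag{5}$$

Take $h=\eta$. By (4) and $d+1\le L$,
$$\mathbb E\sum_\sigma cv=\mathbb E\Big[\eta\Big(\sum_\sigma cz-B\Big)\Big]\le\mathbb E[\eta(2L-Z)].$$
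Take $h=\eta^2Z$. By (4) and $B\ge2L$,
$$\mathbb E\Big[\eta^2Z\sum_\sigma cz\Big]\le(B+2L)\,\mathbb E[\eta^2Z]\le2\theta\,\mathbb E[\eta Z].$$
Because $(z-1)^2\le Zz+1$, this yields $\mathbb E\sum_\sigma cv^2\le\mathbb E[2\theta\eta Z+\theta\eta]$.

Finally, $\mathbb E_{P_{\boldsymbol\pi}}z=1$, and $\mathbb E_{P_{\boldsymbol\pi}}z^2$ is the mean of $z$ when the agent plays $y$, which is at most $Z$. So $B\,\mathbb E_{P_{\boldsymbol\pi}}v^2\le\theta\eta Z$.

Combining the three bounds,
$$\mathbb E\,\Gamma\ge\mathbb E\big[\eta\big(Bg+(1-3\theta)Z\big)-\eta(2L+\theta)\big].$$
Since $1-3\theta=1/2\ge g$, the first term inside the expectation is at least $\theta g=\mathrm{Gap}_i/12$. The subtracted term is at most $5L/(12B)$. ∎

**Proof of Lemma 3(b).** Let $b$ be the best response, and write $p=\pi(b)$ and $c_b=c(b)$. Then
$$p\sim\mathrm{Beta}\big(c_b+1/A,\ B-c_b+1-1/A\big),$$
independently of the relative probabilities of the other actions. Given those relative probabilities, $g$ is a constant multiple of $1-p$. Integration by parts for the Beta density gives, for smooth $\psi$,
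$$\mathbb E\big[\psi(g)(c_b-Bp)\big]=\mathbb E\big[\psi(g)(p-1/A)+pg\,\psi'(g)\big].\tag{6}$$
The boundary terms vanish because both Beta parameters are positive.

Choose
$$\varphi(g)=\frac g4\cdot\frac1{1+e^{-B(g-\lambda/2)/5}},\qquad\eta=p\,\varphi(g),\qquad\psi=\varphi+\varphi^2.$$
Then $v(a)=\varphi\cdot(\mathbf 1\{a=b\}-p)$ and $|v|\le\varphi\le g/4\le1/8$. Moreover,
$$\sum_acv=\varphi(c_b-Bp),\qquad\sum_acv^2\le\varphi^2(c_b+Bp^2),\qquad\mathbb E_{P_{\boldsymbol\pi}}v^2=\varphi^2p(1-p).$$
Thus $\Gamma\ge Bp\varphi g-\psi\,(c_b-Bp)-2Bp\varphi^2$, and (6) gives
$$\mathbb E\,\Gamma\ge\mathbb E\big[\psi/A+pU\big],\qquad U=B\varphi g-2B\varphi^2-\psi-g\psi'.$$

We have $2B\varphi^2\le B\varphi g/2$ and $\psi\le9\varphi/8$. Also $g\varphi'\le\varphi(1+Bg/5)$, so $g\psi'\le\varphi(5+Bg)/4$. Therefore $U\ge\varphi\,(Bg-10)/4$, which is nonnegative when $Bg\ge10$. When $Bg<10$, we have $\varphi\le(g/4)e^{2-B\lambda/10}$ and $g(10-Bg)\le25/B$, so
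$$U\ge-\frac{25e^2}{16B}e^{-B\lambda/10}\ge-\frac{12}Be^{-B\lambda/10}.$$
It remains to note that $\psi\ge(g/8)\mathbf 1\{g\ge\lambda/2\}$ and $g=\mathrm{Gap}_i/2$. ∎

**Proof of Theorem 2.** If $B<2L$, the bound exceeds $N$ and is trivial. Otherwise Lemmas 2 and 3(a) give
$$\mathbb E\,\mathrm{Gap}(\boldsymbol\pi_k)\le12\kappa_k+5NL/B.$$
Average over $k$, apply Lemma 1, and use $12\log2<9$. ∎

**Proof of Theorem 3.** Sum Lemma 3(b) over agents and apply Lemma 2. Averaging over $k$ with Lemma 1 and $16\log2<12$ gives (2). Gaps below $\lambda$ contribute at most $N\lambda$ in total, so $\lambda=10\log A/B$ gives the second bound. Take $B=\lceil2N(10\log A+192)/\varepsilon\rceil$ and $K=\lceil24AB/\varepsilon\rceil$. ∎

### A.2 Omitted results of Markov Games and Global Optimality

**Proof of Corollary 1.** Process the steps in the order $h=H,\dots,1$. At each state $s$, consider the one-step game whose return is obtained by starting at $(h,s)$, playing the joint action, and following the policies already fixed for later steps. Run Algorithm 1 on it with the sparse prior, and use the output at $(h,s)$.

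The mean reward of this game is exactly $Q_h^{\boldsymbol\pi}(s,\cdot)$ for the final policy $\boldsymbol\pi$. Let $G_i(h,s)$ be agent $i$'s gap in it. By telescoping the value function, the gain from any deviation of agent $i$ equals the expected sum of its one-step advantages. It is therefore at most $\sum_h\max_sG_i(h,s)$. For every initial distribution,
$$\mathrm{Gap}(\boldsymbol\pi)\le NH\lambda+\sum_{h,s,i}G_i(h,s)\mathbf 1\{G_i(h,s)\ge\lambda\}.$$
Apply (2) conditionally on the later policies, with $\lambda=10\log(SA)/B$. The right side has expectation at most
$$\frac{NH(10\log(SA)+192)}B+\frac{12SHAB}K.$$
Take $B=\Theta(NH\log(SA)/\varepsilon)$ and $K=\Theta(SHAB/\varepsilon)$. The expected number of rollouts is at most $2SHBK$. ∎

**Proof of Proposition 1.** The batches form a finite Markov chain with positive transition probabilities on the support of $\mu_2$. Hence the law of $\boldsymbol\pi_k$ converges to $\mu_1$ in total variation.

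Let $x_*^i$ represent an optimal joint policy, let $F^*=(1+J^*)/2$, and put $\delta=1/B$. The map $x\mapsto(1-\delta)x_*^i+\delta x$ has Jacobian $\delta^d$ and multiplies the prior density by at least $\delta^L$. Its image therefore has prior mass at least $\delta^{2L}$. On the product of these images, (1) gives $F\ge(1-\delta)^NF^*$. Thus
$$C_B\ge\delta^{2NL}(1-\delta)^{NB}(F^*)^B.$$
Since $B\,\mathbb E_{\mu_1}\log F=\log C_B+D_{\rm KL}(\mu_1\|p_0)\ge\log C_B$, we obtain
$$\mathbb E_{\mu_1}\log(F^*/F)\le2N(1+L\log B)/B.$$
Finally, $J^*-J\le2\log(F^*/F)$. ∎

### A.3 Omitted Proof of the Lower Bound

Put
$$m=\Big\lfloor\frac1{3000\varepsilon}\Big\rfloor,\quad\Delta=\frac1{6m},\quad w=\Big\lfloor\frac N2\Big\rfloor,\quad q=\Big\lfloor\frac N{2m}\Big\rfloor,\quad n=\Big\lfloor\frac{w^2A}{120000\,\Delta^2}\Big\rfloor.$$
We have $n\le N^2m^2A$. For a large enough constant $C$, the assumption on $N$ ensures, for all $A\ge2$, that $n=\Theta(N^2m^2A)$ and
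$$w\ge96,\qquad n\ge32,\qquad nA^{-q/6}\le1/8,\qquad n\le A^{w/12}.\tag{7}$$

There are $w$ *workers* and $m$ disjoint *key groups* of $q$ agents each. Any remaining agents have no effect. Stage $t\in\{1,\dots,m\}$ has two secrets: a target $s_t\in[A]^w$ for the workers and a password in $[A]^q$ for key group $t$.

For a joint action, let $u_t$ be the fraction of workers that agree with $s_t$. Let $e_t$ be the fraction of key group $t$ that agrees with its password. The *level* $\ell\in\{0,\dots,m\}$ is the largest $j$ with $e_1,\dots,e_j\ge3/4$. With $\Psi(u)=\max(4u-3,0)$ and $u_{m+1}=e_{m+1}=0$, the return is Bernoulli with mean
$$r=\tfrac14+\Delta\big[3\ell+u_{\ell+1}+\Psi(u_{\ell+1})\,e_{\ell+1}\big]\in[\tfrac14,\tfrac34].$$

**Lemma 4.** If $\mathrm{Gap}(\boldsymbol\pi)\le\Delta/50$, then $P_{\boldsymbol\pi}(\ell=m)\ge1/2$.

*Proof.* Correcting a key agent's action never lowers $\ell$ or $r$. If it raises the level by $j\ge1$, it raises $r$ by at least $\Delta(3j-2)\ge\Delta$.

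The indicator $\mathbf 1\{\ell\ge t\}$ is a monotone function of the independent events that the key agents are correct. Let $R_t$ be its mean, and let $p_j$ be the probability that key agent $j$ is correct. The Efron–Stein inequality gives
$$R_t(1-R_t)\le\sum_jp_j(1-p_j)\Pr(j\text{ is pivotal})\le\frac{\mathrm{Gap}(\boldsymbol\pi)}\Delta\le\frac1{50}.$$
The middle step holds because agent $j$ gains at least $\Delta(1-p_j)\Pr(j\text{ is pivotal})$ by always playing correctly.

Suppose $R_m<1/2$, and let $t$ be the first index with $R_t<1/2$, where $R_0=1$. Then $R_t\le0.04$ and $R_{t-1}\ge0.96$. So $E=\{\ell=t-1\}$ has probability at least $0.92$. This event is independent of the workers' actions.

Consider each worker's unilateral switch to its entry of $s_t$. For a worker that disagreed with $s_t$, the switch gains at least $\Delta/w$ on $E$ and loses at most $5\Delta/w$ off $E$. Summing over workers,
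$$\Delta/50\ge\Delta\,(0.92-0.40)\,\mathbb E[1-u_t].$$
Hence $\mathbb E\,u_t\ge0.96$ and $\mathbb E\,\Psi(u_t)\ge0.84$.

On $E$, more than $q/4$ members of key group $t$ are wrong, and correcting any one of them gains at least $\Delta\Psi(u_t)/q$. Off $E$, a correction loses nothing. Thus $\mathrm{Gap}(\boldsymbol\pi)\ge\Delta\cdot0.92\cdot0.84/4>\Delta/50$, a contradiction. ∎

Now draw all secrets independently and uniformly. After the learner stops, let it play its output forever. Let $\tau_t$ be the first episode whose joint action has level at least $t$, so $\tau_0=1$. Call stage $t$ *long* if $\tau_{t-1}=\infty$ or $\tau_t\ge\tau_{t-1}+n$.

**Lemma 5.** Each stage is long with probability at least $1/2$.

*Proof.* We may assume $\tau_{t-1}<\infty$. Condition on the learner's random seed, the secrets of stages before $t$, and the history up to the choice of the action in episode $\tau_{t-1}$. All earlier actions have level at most $t-2$, so their returns involve only those earlier secrets. The secrets of stage $t$ are therefore still independent and uniform.

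Define an auxiliary game that agrees with $r$ when $\ell\le t-2$ and otherwise has mean $\frac14+\Delta[3(t-1)+u_t]$. The two games agree on every action with $u_t<3/4$ and $e_t<3/4$, and such an action has level below $t$. By coupling, it suffices to show the following: in $n$ episodes of the auxiliary game, an action with $u_t\ge3/4$ or $e_t\ge3/4$ occurs with probability at most $1/2$.

By the Chernoff bound, a fixed vector agrees with a uniform element of $[A]^j$ in at least $3j/4$ places with probability at most
$$\exp\big(-j\,\mathrm{kl}(3/4\,\|\,1/A)\big)\le A^{-j/6},\tag{8}$$
where $\mathrm{kl}$ is the divergence between Bernoulli laws. The auxiliary game does not involve password $t$. By (7) and (8), some action has $e_t\ge3/4$ with probability at most $1/8$.

Write $s=s_t$, and let $Y$ be the record of the $n$ episodes, with law $P_s$. Fix a worker $i$ and the other entries $s^{-i}$. Let $P^0$ be the law of $Y$ when worker $i$'s term is deleted from $u_t$. It does not depend on $s^i$. Since $\mathrm{kl}(a\|b)\le6(a-b)^2$ on $[1/4,3/4]$, the chain rule gives
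$$\frac1A\sum_{s^i}D_{\rm KL}(P^0\|P_s)\le\frac{6\Delta^2}{w^2}\cdot\frac1A\sum_{s^i}\mathbb E_{P^0}\#\{\text{episodes with }a^i=s^i\}=\frac{6\Delta^2n}{w^2A}.$$
By Pinsker's and Jensen's inequalities, the average total variation distance between $P_s$ and $P^0$ is at most $1/200$. By the triangle inequality, the law of $(s^i,Y)$ is within $1/100$ of the product of its marginals. Equivalently, the posterior of $s^i$ has expected distance at most $1/100$ from uniform.

For any law $\nu$ on $[A]$, convexity of $p\log(Ap)$ on $[1/A,1]$ gives
$$D_{\rm KL}(\nu\,\|\,\mathrm{unif})\le2\log A\cdot\mathrm{TV}(\nu,\mathrm{unif}).$$
So the conditional mutual information satisfies $I(s^i;Y\mid s^{-i})\le(\log A)/50$. The entries of $s$ are independent, which gives
$$I(s;Y)\le\sum_iI(s^i;Y\mid s^{-i})\le\frac{w\log A}{50}.$$

Let $\beta$ be the probability that some action has $u_t\ge3/4$. If $s$ and $Y$ were independent, this event would have probability at most $nA^{-w/6}\le A^{-w/12}$, by (7) and (8). Data processing yields
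$$\beta\,\frac w{12}\log A\le I(s;Y)+\log2.$$
Hence $\beta\le0.24+12/w\le0.365$. Adding the probability $1/8$ for the password gives less than $1/2$. ∎

**Proof of Theorem 1.** Let $T$ be the number of episodes played by the learner. By Markov's inequality, its output has total gap at most $\Delta/50$ with probability at least $1-300m\varepsilon\ge0.9$. Applying Lemma 4 to four further plays of that output,
$$\Pr(\tau_m\le T+4)\ge0.9\cdot\tfrac{15}{16}>\tfrac56.$$

Let $X\le m$ be the number of long stages. Lemma 5 gives $\mathbb EX\ge m/2$, so $\Pr(X\ge m/4)\ge1/3$. Also $\tau_m\ge nX$. Therefore $T\ge mn/4-4\ge mn/8$ with probability at least $1/6$, and
$$\mathbb E\,T\ge mn/48=\Omega(N^2A/\varepsilon^3).$$
This expectation averages over the secrets, so the bound holds for some fixed choice of them. ∎
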